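\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\av}{\mathrm{av}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ch}{Ch}

\title{Every Attention Matrix Is Sparse + Low-rank:\\ A Square-Root Law and How to Break It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse + low-rank approximation was proposed as a single form of efficient attention that suits all inputs, but its advantage was proved only for special families of matrices. We study arbitrary queries and keys at inverse temperature $\beta$, where low-rank approximation alone needs rank $\exp(\Theta(\beta))$. Allow error $\eps$ and a sparse part of density $\eps$, with $e^{-c\beta}\le\eps\le1/\beta$. We show that keeping the largest entries of each row lowers the worst-case rank to $\exp(\Theta(\sqrt{\beta\log(1/\eps)}))$, with no dependence on sequence length or head dimension. The lower bound holds for arbitrary real low-rank matrices. It also covers sparse parts built from windows or hash buckets, and all sparse parts of moderate norm. We then show that all these choices are suboptimal. Multiplying a hashing estimator by low-rank features achieves rank $\exp(\widetilde O(\beta^{1/3}\log^{2/3}(1/\eps)))$ on every input, using a sparse part that cancels errors at entries of negligible attention. For $n$ tokens and $\beta=b\log n$, the parameter count falls from $n^{2-\Theta(1/b)}$ to $n^{2-\widetilde\Omega(1/\sqrt b)}$. We also prove that high entropy forces low rank, with a nearly tight bound.
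\end{abstract}

\section{Introduction}

The attention layer of a Transformer~\cite{vaswani} forms an $n\times n$ matrix from $n$ tokens. Efficient variants usually replace this matrix by a sparse one~\cite{reformer,longformer} or by one of low rank~\cite{performer}. Chen et al.~\cite{scatterbrain} observed that the first choice works when the rows have low entropy and the second when they have high entropy. Their method, Scatterbrain, adds the two in order to obtain one approximation that works across regimes. They proved that the sum beats either part on clustered random inputs and on two related families.

This leaves three questions. (i) Does the sparse part reduce the required rank for \emph{every} input, and by how much? (ii) Does high entropy force low rank, or is this a property of the data that was measured? (iii) Should the sparse part hold the large entries, as it is usually designed to do?

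We answer these questions for worst-case inputs. Table~\ref{tab:main} summarizes the bounds.
\begin{itemize}
\item In Section~\ref{sec:law}, we determine the rank needed alongside the largest entries, up to a constant in the exponent. The other usual choices of sparse part do no better. We also determine, up to a logarithm in the exponent, how entropy controls rank.
\item In Section~\ref{sec:cube}, we show that the answer to (iii) is no. An entrywise product of hashing and low-rank features, corrected on a sparse set, improves the exponent from $1/2$ to $1/3$.
\item In Section~\ref{sec:long}, we derive parameter counts for long sequences.
\end{itemize}
We do not determine the optimal exponent for unrestricted sparse parts. Proposition~\ref{prop:transfer} reduces a lower bound of $1/4$ to a rigidity question about the Walsh--Hadamard matrix.

\begin{table}[h]
\centering
\caption{Logarithm of the worst-case rank. Here $T=\log(1/\eps)$ and $\log\beta\le T\le c\beta$. The last column is standard scaled dot-product attention in dimension $d$, with vectors of norm at most $\sqrt d$ and $\eps=1/d$.}
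\label{tab:main}
\medskip
\begin{tabular}{lll}
\toprule
Sparse part & General $\beta$ & $\beta=\sqrt d$\\
\midrule
None & $\Theta(\beta)$ & $\Theta(d^{1/2})$\\
Conventional (Theorems~\ref{thm:upper} and~\ref{thm:lower}) & $\Theta(\beta^{1/2}T^{1/2})$ & $\Theta(d^{1/4}\log^{1/2}d)$\\
Unrestricted (Theorem~\ref{thm:cube}) & $O(\beta^{1/3}T^{2/3}\log^{2/3}(\beta/T))$ & $O(d^{1/6}\log^{4/3}d)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Setting and Related Work}

\textbf{Problem Formulation:} Let $Q,K\in\R^{n\times d}$ have rows $q_i,k_j$ of Euclidean norm at most $1$. The \emph{attention matrix at inverse temperature $\beta>0$} is $P=\softmax(\beta QK^\top)$, with softmax applied to each row. Any attention matrix without a mask has this form once the norms are absorbed into $\beta$. We place no restriction on $n$ or $d$.

\begin{definition}
For $0<\eps\le1/2$, an \emph{$(r,\eps)$-approximation} of $P$ is a pair of real matrices $(S,L)$ such that $S$ has at most $\eps n^2$ nonzero entries, $\rank(L)\le r$, and $\|P-S-L\|_F\le\eps$.
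\end{definition}

Such a pair has at most $\eps n^2+2nr$ parameters, and it serves all value matrices at once. Since $\|P\|_F\ge1$, the relative error is also at most $\eps$. Some of our lower bounds use the weaker average row error $\|E\|_\av=\frac1n\sum_{ij}|E_{ij}|\le\|E\|_F$. Throughout, logarithms are natural, $\circ$ is the entrywise product, $c>0$ denotes a small absolute constant, and
\[
T=\log(1/\eps),\qquad h=2+\beta/T.
\]

\textbf{Approximation of Attention Matrices:} Performer~\cite{performer} gives low-rank approximations of rank exponential in $\beta$. Alman and Song~\cite{almansong} obtain rank $n^{o(1)}$ when $d=O(\log n)$ and $\beta=o(\log n)$. For fixed dimension and error, Sui et al.~\cite{sui} show that the worst-case rank has order $\beta^{d/2}$. Among methods that treat large entries separately, KDEformer~\cite{kdeformer} and HyperAttention~\cite{hyper} have costs that depend on properties of the instance. Support Basis~\cite{support} assumes sub-Gaussian entries, or else has an error bound exponential in the squared entry size. We know of no earlier bound on the rank that is $\exp(o(\beta))$ for all inputs in all dimensions.

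\textbf{Robust PCA and Matrix Rigidity:} Robust PCA~\cite{rpca} searches for a sparse + low-rank decomposition. A matrix that has none is called \emph{rigid}~\cite{valiant}. The Walsh--Hadamard matrix is rigid against changes of bounded size~\cite{lokam}, but much less so against arbitrary changes~\cite{almanwilliams}. Our results show a gap of this kind for the whole class of attention matrices. Appendix~\ref{app:related} gives the sources of the techniques we use.

\section{Characterization of Conventional Sparse + Low-rank Approximation}
\label{sec:law}

We first explain why a sparse part should lower the rank (Section~\ref{sec:obs}). We then give matching bounds (Section~\ref{sec:sqrt}) and relate them to entropy (Section~\ref{sec:entropy}). Appendix~\ref{app:proofs} contains the proofs.

\subsection{Motivating Observation: Removing Large Entries Lowers the Degree}
\label{sec:obs}

Let $A=nP$, so that each row of $A$ has mean $1$. Then $A_{ij}=\exp(\beta\ip{q_i}{k_j}-z_i)$ for some $z_i\in[-\beta,\beta]$. Given a threshold $\delta=e^{-\tau}<1$, define the \emph{depth} of an entry by
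\begin{equation}
\label{eq:depth}
t_{ij}=\tau+z_i-\beta\ip{q_i}{k_j},\qquad\text{so that}\qquad P_{ij}=\frac{e^{-t_{ij}}}{\delta n}.
\end{equation}
Two facts now fit together.
\begin{enumerate}
\item By Markov's inequality, at most a $\delta$ fraction of each row has negative depth. The remaining depths lie in $[0,2\beta+\tau]$.
\item On $[0,X]$, the function $e^{-t}$ is within $e^{-\sigma}$ of a polynomial of degree $O(\sqrt{X\sigma}+\sigma)$~\cite{sv,aa}.
\end{enumerate}
Without a sparse part, making every depth nonnegative can require $\tau$, and hence $\sigma$, of order $\beta$. The degree is then of order $\beta$. With a sparse part we may take $\sigma=O(T)$.

\subsection{The Square-Root Law}
\label{sec:sqrt}

\begin{definition}
\label{def:conv}
An $(r,\eps)$-approximation is \emph{conventional} if it has at least one of the following types.
\begin{enumerate}
\item \textbf{Top-$k$}: each row of $S$ is supported on $\lfloor\eps n\rfloor$ largest entries of that row of $P$.
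\item \textbf{Bounded}: $\|S\|_F\le2\eps^{-1/10}\|P\|_F$.
\item \textbf{Patterned}: $S$ is supported in a set of at most $\eps n^2$ positions whose $0/1$ indicator matrix has rank at most $r$.
\end{enumerate}
\end{definition}

The second type allows any support, and the other two allow any values in $S$. In all three, $L$ may be signed and may depend on the whole input.

The third type describes the usual masks. A window of width $c\eps n$ together with $c\eps n$ global tokens lies in a block pattern of rank $O(1/\eps)$. For hashing, suppose that $\ell$ rounds produce at most $\eps n^2/2$ colliding pairs. Merge the buckets of each round at random into $\lceil2\ell/\eps\rceil$ classes. This adds at most $\eps n^2/2$ pairs in expectation and leaves at most $\lceil2\ell/\eps\rceil^\ell$ distinct rows. The lower bound below therefore constrains $\rank(L)$ for up to $\Omega(\sqrt{\beta/T})$ rounds.

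\begin{theorem}[Upper bound]
\label{thm:upper}
For all $\beta$ and $\eps$, every attention matrix has a top-$k$ $(r,\eps)$-approximation with $\|S\|_F\le2\|P\|_F$ and
\[
\log r=O(Th^{1/2})=O\big(\sqrt{\beta T}+T\big).
\]
\end{theorem}

The low-rank part comes from explicit random features. The features of a key depend only on that key. Those of a query depend only on the query and its normalizer $z_i$.

\begin{theorem}[Lower bound]
\label{thm:lower}
There is a constant $c>0$ with the following property. If $\log\beta\le T\le c\beta$, then there is an attention matrix with $d\le\beta^2$ for which every conventional $(r,\eps)$-approximation has
\[
\log r\ge c\sqrt{\beta T}.
\]
This remains true when the error is measured in $\|\cdot\|_\av$.
\end{theorem}

In the hard matrix, tokens are sign vectors and a query prefers the keys that are nearly orthogonal to it. Each row is then spread over many keys, so removing a few entries achieves little. Yet the matrix correlates with a Hadamard matrix, which rules out low rank.

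\subsection{Entropy and Rank}
\label{sec:entropy}

Define the \emph{entropy deficit} of $P$ as $\log n$ minus the average entropy of its rows. The next theorem proves the observation of~\cite{scatterbrain} that high entropy favors low rank, and shows how far it extends.

\begin{theorem}
\label{thm:entropy}
Let $\Lambda\ge1$.
\begin{enumerate}
\item If $P$ has entropy deficit at most $\Lambda$ and $0<\zeta<1$, then $\|P-L\|_\av\le\zeta$ for some $L$ of rank $\exp\big(O(\sqrt{\beta\Lambda/\zeta}+\Lambda/\zeta)\big)$.
\item If $\beta$ is sufficiently large and $\log\beta\le\Lambda\le\beta/4$, then there is an attention matrix $P$ with entropy deficit at most $\Lambda$ for which $\|P-L\|_\av\le1/8$ forces $\rank(L)\ge\exp(c\sqrt{\beta\Lambda}/\log\beta)$.
\end{enumerate}
\end{theorem}

\section{Beyond the Square-Root Law: Multiplying Hashing and Features}
\label{sec:cube}

\subsection{Challenges of Lowering the Rank Further}

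The degree in Theorem~\ref{thm:upper} is large because the polynomial must stay near zero at depths up to $2\beta$. A polynomial fitted only on a short interval $[0,X]$ has lower degree, but it is huge at greater depths. Most entries may lie at those depths, so the sparse part cannot repair them all. Moreover, by Theorem~\ref{thm:lower}, any improvement must use corrections that are much larger in norm than $P$ and are not confined to the largest entries.

\subsection{Construction: Intuition and Description}
\label{sec:construction}

We use hashing to switch off the deep entries. The number of collisions between a query and a key is an entry of a low-rank matrix. It is concentrated for shallow pairs and is \emph{exactly zero} for most deep pairs. Multiplying by this count removes the error of the polynomial on those pairs, however large the error is. The few deep pairs that do collide go into the sparse part.

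Fix $\delta=\eps/10=e^{-\tau}$ in~\eqref{eq:depth} and a parameter $\theta\in(0,1/2]$. Put $X=5\tau/\theta$.
\begin{enumerate}
\item \textbf{Hashing factor.} Draw $R=\lceil e^{7\theta\beta}\delta^{-4}\rceil$ independent buckets. Each is a set of queries times a set of keys, and contains $(i,j)$ with probability $e^{-7\theta\beta}e^{-\theta t_{ij}}$ (Lemma~\ref{lem:hash}). Let $W_{ij}$ be the number of buckets containing $(i,j)$, divided by $Re^{-7\theta\beta}$.
\item \textbf{Feature factor.} Independently, draw a low-rank matrix $G$ with $G_{ij}\approx e^{-(1-\theta)t_{ij}}$ whenever $0\le t_{ij}\le X$ (Lemma~\ref{lem:features}).
\item \textbf{Product and correction.} Set $L=(W\circ G)/(\delta n)$. Let $S$ equal $P-L$ on
\[
\Omega=\{(i,j):t_{ij}<0\}\ \cup\ \{(i,j):t_{ij}>X\text{ and }W_{ij}\ne0\},
\]
and let $S$ be zero elsewhere.
\end{enumerate}
The rule $S=P-L$ on the support is that of Scatterbrain. The differences are that hashing enters the low-rank part, and that the support includes entries of negligible attention.

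\subsection{Analysis}

Up to logarithms, the two factors have ranks $\exp(\theta\beta)$ and $\exp(T/\sqrt\theta)$. They balance near $\theta=(T/\beta)^{2/3}$.

\begin{theorem}[Cube-root bound]
\label{thm:cube}
For all $\beta$ and $\eps$, every attention matrix has an $(r,\eps)$-approximation with
\[
\log r=O\big(Th^{1/3}\log^{2/3}h\big).
\]
\end{theorem}

Hence, in the range of Theorem~\ref{thm:lower} and as $\beta/T\to\infty$, the worst-case rank of conventional approximations exceeds every fixed power of the unrestricted rank. Further progress would have consequences for rigidity.

\begin{proposition}
\label{prop:transfer}
Let $\log\beta\le T\le c\beta$, and suppose that every attention matrix at inverse temperature $\beta$ has an $(r,\eps)$-approximation. Then for some $m=\Theta(\sqrt{\beta T})$, a matrix of rank at most $r/\eps$ is within $1/2$ of the Walsh--Hadamard matrix of order $2^m$ on all but a $26\eps^{1/4}$ fraction of the entries.
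\end{proposition}

For fixed $0<a<1$, Cao, Qi and Wang~\cite{cqw} show that reducing the real rank of the Walsh--Hadamard matrix of order $N$ to $N^a$ requires $N^{1+\sqrt{1-a^2}-o(1)}$ changes. That statement concerns exact agreement on the other entries. The same bound for agreement within $1/2$ would give $\log r=\Omega(Th^{1/4})$ for large fixed $h$ as $T\to\infty$. We do not prove that version here.

\section{Consequences for Long Sequences}
\label{sec:long}

The middle temperature regime of~\cite{scatterbrain} has $\beta=\Theta(\log n)$. In this regime every attention matrix can be compressed by a polynomial factor.

\begin{corollary}
\label{cor:params}
Let $n$ be sufficiently large and $\beta=b\log n$, where $2\le b\le\log n/(2\log\log n)$.
\begin{enumerate}
\item Every attention matrix has a top-$k$ $(\sqrt n,\,n^{-c/b})$-approximation.
\item If $\log_2n$ is an odd integer, some attention matrix has no top-$k$ $(n^{1-1/b},\,n^{-1/b})$-approximation.
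\item Every attention matrix has a $(\sqrt n,\,n^{-c/(\sqrt b\log b)})$-approximation.
\end{enumerate}
\end{corollary}

Suppose that we want error $n^{-\gamma}$ with $O(n^{2-\gamma})$ parameters. The best exponent for top-$k$ approximation is $\gamma=\Theta(1/b)$, while the product construction reaches $\gamma=\Omega(1/(\sqrt b\log b))$.

The three rows of Table~\ref{tab:main} also tolerate different temperatures. Rank $n^{o(1)}$ with some $\eps=o(1)$ is available for $\beta=o(\log n)$ without a sparse part. Theorem~\ref{thm:upper} extends this to $\beta=o(\log^2n)$, and Theorem~\ref{thm:cube} to $\beta=o(\log^3n/(\log\log n)^2)$.

\section{Discussion}

\textbf{Limitations.} Our results bound the size of a representation. We do not bound the time needed to find the normalizers or the support, and we report no experiments. The constants are too large for direct use. Theorem~\ref{thm:lower} requires $\eps\le1/\beta$, and Theorem~\ref{thm:cube} has no matching lower bound.

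\textbf{Future work.} The main open question is whether the unrestricted exponent is $1/3$, $1/4$, or something else. Recent lower bounds for randomized PP protocols~\cite{pp} may be useful in combination with Proposition~\ref{prop:transfer}. It would also be interesting to learn whether trained models benefit from spending part of their sparse budget on the errors of the low-rank component.

\appendix

\section{Extended Related Work}
\label{app:related}

\textbf{Upper-bound techniques.} The square-root degree for $e^{-t}$ is classical. Our derivation follows the random-walk argument of Sachdeva and Vishnoi~\cite{sv}. Aggarwal and Alman~\cite{aa} found the optimal degree and applied it to Gaussian kernel sums with additive error. The polynomial features are of the kind introduced by Kar and Karnick~\cite{kk}. Estimating kernels from hash collisions is studied in~\cite{cs}, and our buckets use Krivine's embedding~\cite{krivine}.

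The closest precedent for Theorem~\ref{thm:cube} is due to Alman, Chan and Williams~\cite{acw}. They multiply a probabilistic polynomial by a Chebyshev polynomial to represent Boolean threshold functions with cube-root degree. We borrow this balance. Their construction separates large values from small ones, while ours must reproduce the numerical weights for real vectors in any dimension.

\textbf{Lower-bound techniques.} Testing a low-rank matrix against one of small operator norm is standard~\cite{lokam}. Razborov~\cite{razborov} proved related entrywise lower bounds for symmetric predicates. Here we need a bound on average error after row normalization, with the correct joint dependence on $\beta$ and $\eps$. Proposition~\ref{prop:transfer} uses the random self-reduction of inner product, as in~\cite{almanwilliams}.

\textbf{Other models.} Attention coresets~\cite{coresets} approximate the output for a given value matrix. The hardness results of~\cite{almansong,hard} concern running time and assume the Strong Exponential Time Hypothesis. Our lower bounds concern the attention matrix itself and are unconditional.

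\section{Proofs}
\label{app:proofs}

We write $\avg(Y)$ for the mean of the entries of a matrix $Y$. Functions inside $\avg$ are applied entrywise.

\subsection{Polynomial Features and the Upper Bound}

\begin{lemma}
\label{lem:features}
Let $t_{ij}=\ip{a_i}{b_j}$ with $\|a_i\|^2,\|b_j\|^2\le B$. For $X>0$ and $0<\eta<1$, put
\[
\sigma=\log(4/\eta),\qquad D=\lceil2\sqrt{X\sigma}+2\sigma\rceil,\qquad\rho=1+B/X.
\]
There are a polynomial $p$ and a random matrix $G$ of rank at most $(14\rho)^{2D}$ such that:
\begin{enumerate}
\item $|p(t)-e^{-t}|\le\eta/2$ for $0\le t\le X$, and $0\le p(t)\le e^{-t}$ for $t\le0$;
\item $\E G_{ij}=p(t_{ij})$ and $\Var G_{ij}\le\eta^2/4$ for all $i,j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Ch_k$ be the Chebyshev polynomial of degree $k$, so that $\Ch_k(\frac{w+w^{-1}}2)=\frac{w^k+w^{-k}}2$. Let $Z$ be the difference of two independent Poisson variables of mean $X/2$. Write $\xi=1-t/X=\frac{w+w^{-1}}2$ with $w$ complex. Since $Z$ is symmetric,
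\[
e^{-t}=e^{X(\xi-1)}=\E w^Z=\E\Ch_{|Z|}(\xi).
\]
Define $p(t)=\E[\Ch_{|Z|}(\xi)\mathbf 1\{|Z|\le D\}]$. If $t\le0$, then $\xi\ge1$ and every $\Ch_k(\xi)$ is positive, so $0\le p(t)\le e^{-t}$. If $0\le t\le X$, then $|\Ch_k(\xi)|\le1$. Taking $s=\min\{1,\sqrt{\sigma/X}\}$ and using $\cosh s-1\le s^2$ gives
\[
|p(t)-e^{-t}|\le\Pr(|Z|>D)\le2e^{Xs^2-sD}\le2e^{-\sigma}=\eta/2.
\]

By the recurrence $\Ch_{k+1}=2\xi\Ch_k-\Ch_{k-1}$, the absolute values of the coefficients of $\Ch_k$ sum to at most $3^k$. Thus $p(t)=\sum_{k\le D}c_k\xi^k$ with $\sum_k|c_k|\le3^D$. The vectors $a_i'=(1,-a_i/\sqrt X)$ and $b_j'=(1,b_j/\sqrt X)$ have squared norm at most $\rho$ and inner product $1-t_{ij}/X$. For independent standard Gaussian vectors $g_1,\dots,g_D$, consider the matrix with entries
\[
\sum_{k=0}^Dc_k\prod_{l=1}^k\ip{g_l}{a_i'}\ip{g_l}{b_j'}.
\]
It has rank at most $D+1$, and its entries have means $p(t_{ij})$. Since $\E\ip{g_l}{a_i'}^2\ip{g_l}{b_j'}^2\le3\rho^2$, each entry has $L^2$ norm at most $3^D(\sqrt3\rho)^D\le(6\rho)^D$. Let $G$ be the average of $\lceil4(6\rho)^{2D}/\eta^2\rceil$ independent copies. Then the variance bound holds. As $16/\eta^2\le e^D$, the rank is at most $2^De^D(6\rho)^{2D}\le(14\rho)^{2D}$.
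\end{proof}

The depths in~\eqref{eq:depth} satisfy the hypothesis with $B=2\beta+\tau$, using
\[
a_i=\Big(\frac{\tau+z_i}{\sqrt{\tau+\beta}},\,-\sqrt\beta\,q_i\Big),\qquad b_j=\big(\sqrt{\tau+\beta},\,\sqrt\beta\,k_j\big).
\]
Apply the lemma with $X=B$ and $\eta=\eps\delta$. Put $L=G/(\delta n)$ and $\bar L=\E L$. Then $\E\|L-\bar L\|_F^2\le\eps^2/4$, so some outcome satisfies
\begin{equation}
\label{eq:basic}
\|L-\bar L\|_F\le\frac\eps2,\qquad
|P_{ij}-\bar L_{ij}|\le
\begin{cases}
\eps/(2n)&\text{if }A_{ij}\le1/\delta,\\
P_{ij}&\text{otherwise.}
\end{cases}
\end{equation}
Here $\rho=2$, so the rank of $L$ is at most $\exp\big(O(\sqrt{(\beta+\tau)(T+\tau)}+T+\tau)\big)$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $\delta=\eps$, which gives the stated rank. Let $S$ equal $P-L$ on $\lfloor\eps n\rfloor$ largest entries of each row, and zero elsewhere. Every remaining entry has $A_{ij}\le n/(\lfloor\eps n\rfloor+1)<1/\eps$. Hence~\eqref{eq:basic} gives $\|P-S-L\|_F\le\eps$. It also gives $\|S\|_F\le\|P-L\|_F\le\|P\|_F+\eps\le2\|P\|_F$.
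\end{proof}

\paragraph{Low-rank approximation alone.} We verify the first row of Table~\ref{tab:main}. Since $A_{ij}\le e^{2\beta}$, taking $\delta=e^{-2\beta}$ in~\eqref{eq:basic} gives rank $\exp(O(\beta+T))$ with $S=0$. Conversely, for large $\beta$, random sign vectors give $n=\lfloor e^{c\beta}\rfloor$ unit vectors in dimension $\lceil\beta\rceil$ with pairwise inner products at most $1/2$. Use them as both queries and keys. Then $\|P-I\|_F\le2n^{3/2}e^{-\beta/2}\le1/4$, so every $L$ with $\|P-L\|_F\le1/2$ is invertible.

\subsection{The Hard Matrices and the Lower Bound}

Let $m\ge2$ be even, let $\ell\ge1$ be an integer, and put $N=2^{\ell m}$ and $\alpha=\beta/(\ell m^2)$. Index the tokens by $x=(x^1,\dots,x^\ell)$ with $x^l\in\{\pm1\}^m$. Define unit vectors in dimension $\ell m^2$ by
\[
q_x=\frac{(x^1\otimes x^1,\dots,x^\ell\otimes x^\ell)}{m\sqrt\ell},\qquad k_y=-q_y.
\]
Let $s$ be a sum of $m$ independent uniform signs, and let $\mu=\E e^{-\alpha s^2}$. The attention matrix of these tokens is $A/N$, where
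\begin{equation}
\label{eq:hard}
A_{xy}=\mu^{-\ell}\prod_{l=1}^\ell e^{-\alpha\ip{x^l}{y^l}^2}.
\end{equation}
Every row and every column of $A$ has mean $1$. Since $\mu\ge\Pr(s=0)\ge(2m)^{-1/2}$, we have
\[
A_{xy}\le M:=(2m)^{\ell/2},\qquad\avg(A^2)\le M.
\]
We test $A$ against $\Psi_{xy}=e^{-\mathrm i\pi\ip xy/4}$. This is a Kronecker power of a $2\times2$ matrix with orthogonal rows and entries of modulus $1$, so its operator norm is $\sqrt N$.

\begin{lemma}
\label{lem:corr}
We have $\avg(A\circ\Psi)=\chi^\ell$ for a real number $\chi\ge e^{-1/(6\alpha)}$. If $\alpha\ge1$, then also $\chi\ge1-5e^{-4\alpha}$.
\end{lemma}

\begin{proof}
The blocks are independent, so the identity holds with $\chi=\mu^{-1}\E[e^{-\alpha s^2}\cos(\pi s/4)]$. Let $g\sim\mathcal N(0,2\alpha)$ and $F(u)=\E e^{\mathrm ius}=\cos^mu$. The function $F$ is even and nonnegative. Since $e^{-\alpha s^2}=\E_ge^{\mathrm igs}$, we have $\mu=\E F(g)$ and $\chi\mu=\E F(g-\pi/4)$. Shifting the Gaussian density and using the symmetry of $g$ gives
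\[
\chi\mu=e^{-\pi^2/(64\alpha)}\,\E\Big[F(g)\cosh\frac{\pi g}{8\alpha}\Big]\ge e^{-1/(6\alpha)}\mu.
\]
For the second bound, $s$ takes even values, each with probability at most $\Pr(s=0)\le\mu$. Therefore $1-\chi\le4\sum_{j\ge1}e^{-4\alpha j^2}\le5e^{-4\alpha}$.
\end{proof}

\begin{lemma}
\label{lem:rank}
Let $0<\kappa\le\chi^\ell$, and let $Y$ be a real $N\times N$ matrix of rank $r$.
\begin{enumerate}
\item If $\avg|A-Y|\le\kappa/4$, then $r\ge\kappa^2\sqrt N/32$.
\item If $\avg((A-Y)^2)\le(\kappa/4)^2$, then $r\ge\kappa^2N/(8M)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $\kappa\le1$. Suppose that $Y'$ has rank at most $r$ and $\avg|A-Y'|\le\kappa/2$. Its nuclear norm is at most $\sqrt r\|Y'\|_F$. Duality of the nuclear and operator norms gives
\begin{equation}
\label{eq:spectral}
\frac{\kappa^2}4\le|\avg(Y'\circ\Psi)|^2\le\frac rN\avg(Y'^2).
\end{equation}
For part 2, take $Y'=Y$ and use $\avg(Y^2)\le(\sqrt M+1/4)^2\le2M$.

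For part 1, we first remove the large entries of $Y$ without increasing its rank. Give the row space of $Y$ the norm $\|v\|=\frac1N\sum_y|v(y)|$. By Auerbach's lemma, it has a basis of unit vectors $v_1,\dots,v_r$ whose coordinate functionals have norm $1$. Writing $Y_x$ for row $x$, we get
\[
|Y_{xy}|\le\|Y_x\|\sum_l|v_l(y)|.
\]
Obtain $Y'$ by zeroing the rows with $\|Y_x\|>16/\kappa$ and the columns with $\sum_l|v_l(y)|>8r/\kappa$. Since $\avg|Y|\le2$, Markov's inequality shows that each step affects at most a $\kappa/8$ fraction of the rows or columns. All rows and columns of $A$ have mean $1$, so $\avg|A-Y'|\le\kappa/2$. Moreover, $|Y'_{xy}|\le128r/\kappa^2$, and hence $\avg(Y'^2)\le256r/\kappa^2$. Substituting in~\eqref{eq:spectral} proves the claim.
\end{proof}

\paragraph{Padding.} Take $\ell=1$ and assume $m\le\beta$. List each query twice, and add $N$ copies of the key $\mathrm{vec}(I_m)/\beta$. This key has norm at most $1$ and has logit $1$ with every query. Call the resulting attention matrix $\widetilde P$, with $n=2N$. It has three properties.
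\begin{enumerate}
\item[(P1)] The $N$ largest entries of each row lie in the added columns, because the original logits are at most $0$.
\item[(P2)] All entries are at most $2/n$, so $\|\widetilde P\|_F\le\sqrt2$.
\item[(P3)] The original columns consist of two blocks equal to $wA/N$, where $w=\mu/(\mu+e)\ge1/(4M)$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The hypotheses give $\beta\ge(\log2)/c$ and $\eps\le1/\beta$. By choosing $c$ small, we may therefore assume that $\beta$ is large and $\eps$ is small. Take $\ell=1$, and let $m$ be the largest even integer at most $\sqrt{\beta T}/2$. Then $m\le\beta$, the dimension is $m^2\le\beta^2$, and $\alpha\ge4/T$. With Lemma~\ref{lem:corr}, this gives
\begin{equation}
\label{eq:params}
\chi\ge\kappa:=\eps^{1/24},\qquad M\le(\beta T)^{1/4}\le\eps^{-1/3}.
\end{equation}

Let $(S,L)$ be conventional, with $\|\widetilde P-S-L\|_\av\le\eps$. We claim that there is a matrix $L'$ of rank at most $r(r+1)$ with
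\begin{equation}
\label{eq:clean}
\frac1n\sum_i\sum_{j\text{ original}}|\widetilde P_{ij}-L'_{ij}|\le4\eps^{2/5}.
\end{equation}

\emph{Top-$k$.} By (P1), $S$ vanishes on the original columns. Take $L'=L$.

\emph{Bounded.} Cauchy--Schwarz and (P2) give $\|S\|_\av\le\sqrt\eps\,\|S\|_F\le2\sqrt2\,\eps^{2/5}$. Take $L'=L$.

\emph{Patterned.} Let $\Pi$ be the indicator of the pattern, and take $L'=L-L\circ\Pi$. Rank is submultiplicative under $\circ$, so $\rank(L')\le r+r^2$. By (P2), $\|\widetilde P-L'\|_\av\le3\eps$.

This proves~\eqref{eq:clean}. One of the two blocks in (P3) carries at most half of that error. Let $Y$ be the corresponding block of $L'$, multiplied by $N/w$. Then
\[
\avg|A-Y|\le4\eps^{2/5}/w\le16\eps^{1/15}\le\kappa/4.
\]
Lemma~\ref{lem:rank} gives $r(r+1)\ge\eps^{1/12}2^{m/2}/32$. We have $m\ge\sqrt{\beta T}/2-2$ and $T\le\sqrt c\sqrt{\beta T}$. For small $c$, the right side is thus at least $\exp(0.15\sqrt{\beta T})$, and the theorem follows.
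\end{proof}

\subsection{Entropy and Rank}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
For any attention matrix, the entropy deficit equals $\avg(A\log A)$, where $A=nP$.

\emph{Part 1.} Since $u\log u\ge-1$ for $u>0$, we have $\avg(A\,\mathbf 1\{A>e^\tau\})\le(\Lambda+1)/\tau$. Put $\tau=(\Lambda+2)/\zeta$, and use~\eqref{eq:basic} with $\delta=\eps=e^{-\tau}$. The rank is as stated, and
\[
\|P-L\|_\av\le\frac{\Lambda+1}\tau+e^{-\tau}\le\zeta.
\]

\emph{Part 2.} Use~\eqref{eq:hard} with $\ell=\lfloor\Lambda/\log\beta\rfloor$. The number $\sqrt{\beta/(\ell\log\beta)}$ is at least $2$. Let $m$ be the largest even integer not exceeding it. The entropy deficit is at most $\log M\le\ell\log\beta\le\Lambda$. Since $\alpha\ge\log\beta$, Lemma~\ref{lem:corr} gives $\chi^\ell\ge1-5\ell\beta^{-4}\ge1/2$. Lemma~\ref{lem:rank} with $\kappa=1/2$ and $Y=NL$ yields $\rank(L)\ge2^{\ell m/2}/128$. Finally,
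\[
\ell m\ge\frac12\sqrt{\frac{\beta\ell}{\log\beta}}\ge\frac{\sqrt{\beta\Lambda}}{2\sqrt2\log\beta}.
\]
This tends to infinity with $\beta$, so the factor $128$ can be absorbed.
\end{proof}

\subsection{The Product Construction}

\begin{lemma}
\label{lem:hash}
For every $\theta>0$, there are random sets $I,J\subseteq[n]$ such that, for all $i,j$,
\[
\Pr\big((i,j)\in I\times J\big)=e^{-7\theta\beta}e^{-\theta t_{ij}}.
\]
\end{lemma}

\begin{proof}
Let $\lambda_l=(\pi/4)^{2l+1}/(2l+1)!$ for $l\ge0$, and put
\[
u_i=\bigoplus_l(-1)^l\sqrt{\lambda_l}\,q_i^{\otimes(2l+1)},\qquad v_j=\bigoplus_l\sqrt{\lambda_l}\,k_j^{\otimes(2l+1)}.
\]
Then $\ip{u_i}{v_j}=\sin(\frac\pi4\ip{q_i}{k_j})$, and the squared norms are at most $\sinh(\pi/4)<1$. Extend these to unit vectors using one new coordinate for the queries and another for the keys. For a standard Gaussian vector $g$ in their finite-dimensional span,
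\[
\Pr\big(\ip g{u_i}>0,\ \ip g{v_j}>0\big)=\frac14+\frac{\arcsin\ip{u_i}{v_j}}{2\pi}=\frac14+\frac{\ip{q_i}{k_j}}8.
\]
Draw a Poisson number of independent such vectors, with mean $8\theta\beta$. Keep the queries and keys that have positive inner product with all of them. The pair $(i,j)$ survives with probability $\exp(\theta\beta\ip{q_i}{k_j}-6\theta\beta)$. Finally, retain each surviving query $i$ independently with probability $e^{-\theta(\tau+z_i+\beta)}\le1$. By~\eqref{eq:depth}, the product of these two probabilities is the required value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
Use the construction of Section~\ref{sec:construction} with $\theta=\frac12((\log h)/h)^{2/3}\le\frac12$. Obtain $G$ from Lemma~\ref{lem:features}, applied to $(1-\theta)t_{ij}$ on the interval $[0,(1-\theta)X]$, with $B=(1-\theta)(2\beta+\tau)$ and $\eta=\delta^2$.

Put $\nu=Re^{-7\theta\beta}\in[\delta^{-4},2\delta^{-4}]$. Each $\nu W_{ij}$ is binomial with mean $\nu e^{-\theta t_{ij}}$. Therefore
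\[
\E W_{ij}=e^{-\theta t_{ij}},\qquad\Var W_{ij}\le\delta^4e^{-\theta t_{ij}},\qquad\Pr(W_{ij}\ne0)\le2\delta^{-4}e^{-\theta t_{ij}}.
\]

\emph{Sparsity.} At most $\delta n^2$ entries have negative depth. If $t_{ij}>X$, then $e^{-\theta t_{ij}}\le\delta^5$, so $\Pr(W_{ij}\ne0)\le2\delta$. Thus $\E|\Omega|\le3\delta n^2$.

\emph{Error.} The error is zero on $\Omega$. An entry outside $\Omega$ with $t_{ij}>X$ has $L_{ij}=0$, so its error is $P_{ij}\le\delta^4/n$. Now let $t=t_{ij}\in[0,X]$. By independence of $W$ and $G$,
\[
\|W_{ij}G_{ij}-e^{-t}\|_{L^2}\le\|W_{ij}\|_{L^2}\|G_{ij}-e^{-(1-\theta)t}\|_{L^2}+\|W_{ij}-e^{-\theta t}\|_{L^2}\le\sqrt2\,\delta^2+\delta^2\le3\delta^2.
\]
Dividing by $\delta n$ and summing squares gives $\E\|P-S-L\|_F^2\le9\delta^2$. By Markov's inequality, with probability at least $1-0.3-0.09$ we have both $|\Omega|\le\eps n^2$ and $\|P-S-L\|_F\le\eps$.

\emph{Rank.} The matrix $W$ is a sum of $R$ matrices of rank at most one, so $\rank(L)\le R\rank(G)$. We have $T\le\tau=O(T)$. In Lemma~\ref{lem:features}, this gives $D=O(T/\sqrt\theta)$ and $\rho=1+\theta(2\beta+\tau)/(5\tau)\le h$. Hence we may take
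\[
\log r=O\Big(\theta\beta+T+\frac{T\log h}{\sqrt\theta}\Big)=O\big(Th^{1/3}\log^{2/3}h\big),
\]
where the last step uses $\beta\le Th$.
\end{proof}

\subsection{Parameter Counts and the Reduction to Rigidity}

\begin{proof}[Proof of Corollary~\ref{cor:params}]
Put $\eps=n^{-\gamma}$, so that $T=\gamma\log n$ and $h=2+b/\gamma$. In each part, $\eps\le1/2$ for large $n$. With $\gamma=c/b$, Theorem~\ref{thm:upper} gives $\log r=O(\sqrt c\log n)$. With $\gamma=c/(\sqrt b\log b)$, Theorem~\ref{thm:cube} gives $\log r=O((c\log(1/c))^{2/3}\log n)$. Choosing $c$ small proves parts 1 and 3.

For part 2, write $n=2^{m+1}$ with $m$ even, and use $\widetilde P$. By Lemma~\ref{lem:corr},
\[
\chi\ge e^{-m^2/(6\beta)}\ge\kappa:=n^{-0.35/b}.
\]
Also $M\le2\sqrt{\log n}$, so $n^{0.3/b}\ge(\log n)^{0.6}>16M$ for large $n$. Consider a top-$k$ approximation with $\eps=n^{-1/b}$. By (P1) and (P3), a rescaled block $Y$ of $L$ satisfies
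\[
\avg((A-Y)^2)\le(4M\eps)^2\le(\kappa/4)^2.
\]
Part 2 of Lemma~\ref{lem:rank} gives $\rank(L)\ge n^{1-0.7/b}/(16M)>n^{1-1/b}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
Take $m$ and $\kappa$ as in the proof of Theorem~\ref{thm:lower}. Let $(S,L)$ approximate the unpadded matrix $A/N$, and put $Y=NL$. Call a position \emph{bad} if it lies in the support of $S$ or if $|A-Y|>\kappa/4$ there. The fraction of bad positions is at most $\eps+4\eps/\kappa\le5\eps^{23/24}$.

The Walsh--Hadamard matrix is $H_{xy}=(-1)^{|\{l:\,x_l=y_l=-1\}|}$. If $|x|$ counts the negative coordinates of $x$, then
\[
\Psi_{xy}=e^{-\mathrm i\pi m/4}\,\mathrm i^{|x|}\,\mathrm i^{|y|}H_{xy}.
\]
For fixed $u,v\in\{\pm1\}^m$, we also have $H_{x\circ u,\,y\circ v}=H_{xy}H_{xv}H_{uy}H_{uv}$. So the matrix with entries $\Psi_{x\circ u,\,y\circ v}H_{xy}$ has complex rank one. Its real part $U^{u,v}$ has rank at most two and entries in $[-1,1]$.

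Draw $J=\lceil\eps^{-2/3}\rceil$ independent uniform pairs $(u_l,v_l)$, and set
\[
Z_{xy}=\frac1{J\chi}\sum_{l=1}^JY_{x\circ u_l,\,y\circ v_l}\,U^{u_l,v_l}_{xy}.
\]
Then $\rank(Z)\le2Jr\le r/\eps$. Fix $(x,y)$. With $A$ in place of $Y$, this expression has mean $H_{xy}$ by Lemma~\ref{lem:corr}. Its variance is at most $M/(J\kappa^2)\le\eps^{1/4}$ by~\eqref{eq:params}. It is therefore within $1/4$ of $H_{xy}$, except with probability $16\eps^{1/4}$.

Except with probability $5J\eps^{23/24}\le10\eps^{1/4}$, none of the sampled positions is bad. In that case, replacing $A$ by $Y$ changes the expression by at most $1/4$. Thus $\Pr(|Z_{xy}-H_{xy}|>1/2)\le26\eps^{1/4}$. Averaging over $(x,y)$ gives an outcome with the required property.
\end{proof}

\end{document}
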